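# Sub-Regressions from Histograms Alone: Sample Size Thresholds for Gaussian Mixture Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CorReg model, the free covariates are independent Gaussian mixtures and the other covariates are linear regressions on them, with Gaussian noise. We ask whether these sub-regressions can be found when no two covariates are ever observed together, each of the $d$ covariates being known only through its own sample of size $n$. We obtain the required sample size, as $d$ grows, for sub-regressions whose length is at most a fixed $\ell$. First, if the mixtures have a fixed number $k\ge2$ of components and all parameters are drawn from fixed densities, the threshold is $n\asymp d^{2/(3k-4)}$, whatever $\ell$. Well above it, the predictors and coefficients of a given sub-regression are recovered. Well below it, no predictor of a random sub-regression can be found. Second, suppose the free set is known, the components have unit variance and centers in $[-1,1]$, and $k\to\infty$ with $\ln k\le\sqrt{\ln d}$. The threshold is then $\ln n\sim\min_{1\le x\le k}(x^{-1}\ln d+\ell x\ln x)$. No mixtures of this class do better, and randomly drawn ones attain it when the regression parameters are bounded and the slopes stay away from zero. In this class, additional components stop helping at $n=\exp\big((1+o(1))\sqrt{2\ell\ln d\,\ln\ln d}\big)$.

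**Keywords.** Regression, Gaussian mixtures, unlinked data, variable selection, generative models, sample size

## 1 Introduction

Dependence between variables is normally learned by measuring them on the same individuals. The CorReg method of Théry, Biernacki and Loridant [15] does so with a system of short linear sub-regressions between covariates. To make the model generative, it describes the free covariates by independent Gaussian mixtures, and it starts by fitting a mixture to each covariate separately. These univariate fits serve only as a term of the selection criterion. We ask how much of the structure they already contain. This is also the extreme case of the missing values problem raised in [15], where each individual carries a single observed value.

Regression without the pairing between responses and predictors has been studied in two forms. In shuffled regression [13], both concern the same individuals, in an unknown order. Gong, Wu and Xu [6] recently obtained detection thresholds in this setting, including for sparse coefficients, and an all-or-nothing transition for estimation in dimension $o(\ln n/\ln\ln n)$. In unlinked regression, the samples may be independent. Azadkia and Balabdaoui [1] prove asymptotic normality of a deconvolution estimator under identifiability, and [3] and [2] study identifiability and deconvolution. These three papers keep the dimension fixed, so they do not say how many candidate predictors a given sample can tell apart.

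A related count appears in coding theory. On a noisy permutation channel, only the histogram of the output is useful. For finite alphabets and positive channels, about $n^{D/2}$ messages can be distinguished, where $D$ is the dimension of the set of output laws [10, 14]. Lu and Makur [9] treat several senders whose symbols are added, and separate them by factorizing the output law. This is the closest earlier idea to ours. There, however, the alphabet is finite, the code is designed, and the coefficients and the noise law are known.

For Gaussian mixtures with many components, the dimension has to be replaced by a metric entropy [5, 8]. This entropy can be bounded through moments [17], and [8] reports a covering of the truncated moment space due to Nie and Wu. These bounds concern a whole class of mixtures. We need the leading constant for convolutions of $\ell$ mixtures with $k$ components each, and we need random mixtures to attain it.

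Our starting point is that the shape of a mixture survives scaling, translation and Gaussian noise. It therefore labels the covariate inside every sub-regression that uses it. We prove that one minimum distance procedure reads these labels with an optimal sample size, in two settings. For a fixed number of components and random parameters, we find the exact order of $n$ (Theorem 1). For a growing number of unit-variance components with bounded centers, and a known free set, we find the exact equivalent of $\ln n$ (Theorem 2). To our knowledge, these are the first matching upper and lower bounds for variable selection from independent unlinked samples in growing dimension.

Section 2 presents the model and an illustration. Section 3 describes the procedure and states the two thresholds. Perspectives are given in Section 4, and the proofs are in the Appendix.

## 2 Model-based approach without joint observations

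### 2.1 Sub-regressions observed through histograms

**Hypothesis 1** *The covariates $X^1,\dots,X^d$ are split into a free set $J_f$, with $|J_f|\ge d/2$, and a response set $J_r$. The free covariates are independent. For each $j\in J_r$,*
$$X^j=b_j+\sum_{i\in P_j}\alpha_{ji}X^i+\sigma_jZ_j,\qquad P_j\subset J_f,\quad 1\le|P_j|\le\ell,\quad\alpha_{ji}\ne0,\tag{1}$$
*where the $Z_j$ are standard Gaussian, independent of each other and of the free covariates.*

This is the model of [15], with an explicit intercept. The observation scheme is different.

**Hypothesis 2** *For each covariate we observe $n$ independent values, called its column. Given the parameters, the $d$ columns are independent.*

**Further notations** We write $F_i$ for the distribution function of $X^i$, $\hat F_i$ for the empirical one, and $\|\cdot\|$ for the supremum norm. Limits are taken as $d\to\infty$ with $\ell$ fixed. When parameters are random, probabilities include their draw.

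### 2.2 The shape of a mixture

A Gaussian mixture $F_G=\sum_h\pi_h\mathcal N(\mu_h,v_h)$ is described by its mixing measure $G=\sum_h\pi_h\delta_{(\mu_h,v_h)}$ in the plane. The operations in (1) act on $G$ as follows.

- Multiplying the variable by $a$ moves each atom $(\mu,v)$ to $(a\mu,a^2v)$. We denote the result by $a\cdot G$.
- Adding $b+\sigma Z$ translates $G$ by $(b,\sigma^2)$.
- Adding independent variables convolves their mixing measures.

If $G$ has $k\ge2$ atoms with centers $\mu_1<\dots<\mu_k$, its *shape* is
$$\operatorname{sh}(G)=\left((\pi_h)_{h<k},\ \Big(\frac{\mu_h-\mu_1}{\mu_k-\mu_1}\Big)_{1<h<k},\ \Big(\frac{v_h-v_1}{(\mu_k-\mu_1)^2}\Big)_{h>1}\right)\in\mathbb R^{3k-4}.\tag{2}$$
It is unchanged by translations and by positive scalings.

### 2.3 Illustration

Let $X^1,X^2,X^3$ have two unit-variance components centered at $0$ and $1$, with respective weights $(0.2,0.8)$, $(0.3,0.7)$ and $(0.4,0.6)$. Suppose $X^4$ has four components of variance $30$, with centers $0,2,5,7$ and weights $0.12,0.48,0.08,0.32$. The law of its center factorizes as
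$$(0.2\,\delta_0+0.8\,\delta_2)*(0.6\,\delta_0+0.4\,\delta_5).$$
The first factor has the shape of $X^1$, and the second has the shape of $-X^3$. We read off $X^4=5+2X^1-5X^3+Z$, the noise variance being $30-4-25=1$.

With a finite sample the factors are known only approximately, and among many free covariates some will have similar shapes. The next section quantifies this competition.

## 3 Sub-regressions selection

### 3.1 A minimum distance procedure

The procedure uses a class $\mathcal M$ of mixtures containing the laws of the free covariates, a tolerance $\delta>0$ and a bound $\Gamma\in[1,\infty]$.

- **Univariate fits**: a covariate $i$ is a *candidate* if some $\tilde F_i\in\mathcal M$ satisfies $\|\tilde F_i-\hat F_i\|\le\delta$. One such $\tilde F_i$ is chosen by a measurable rule that uses column $i$ only. If $J_f$ is known, only its elements are examined. Otherwise the candidates are declared free and the other covariates are declared responses.
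- **Matching**: for a set $T$ of candidates and real parameters $\vartheta=(c,(a_u)_{u\in T},s)$, let $\tilde F_{T,\vartheta}$ be the law of $c+\sum_{u\in T}a_u\tilde X^u+sZ$, where the $\tilde X^u\sim\tilde F_u$ and $Z\sim\mathcal N(0,1)$ are independent. The set $T$ *fits* the response $j$ if
$$\|\hat F_j-\tilde F_{T,\vartheta}\|\le(2\ell+1)\delta\tag{3}$$
for some $\vartheta$ whose coordinates are at most $\Gamma$ in absolute value.
- **Estimate**: $\hat P_j$ is a smallest set that fits, among sets of size at most $\ell$, and $\hat\alpha_j$ is a vector $(a_u)$ achieving (3). If no set fits, $\hat P_j$ is empty.

### 3.2 A fixed number of components

**Hypothesis 3** *Each free covariate is a Gaussian mixture with $k\ge2$ components, $k$ being fixed. Their parameter vectors (weights, centers and variances, in dimension $3k-1$) are independent with a common density. All the $b_j$, $\alpha_{ji}$ and $\sigma_j^2$ are drawn independently of each other and of the mixtures, with one density for each of the three kinds. None of these densities depends on $d$.*

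Here $\mathcal M$ is the class of all Gaussian mixtures with at most $k$ components, and $\Gamma=\infty$. The procedure does not need to know the densities.

**Theorem 1** *Assume Hypotheses 1 to 3.*

*(a) Suppose $n/d^{2/(3k-4)}\to\infty$, and choose $\delta$ with $\sqrt n\,\delta\to\infty$ and $d\,\delta^{3k-4}\to0$. If $J_f$ is known, then*
$$\mathbb P(\hat P_j=P_j)\to1\qquad\text{and}\qquad\hat\alpha_j-\alpha_j=O_{\mathbb P}(\delta),$$
*uniformly over deterministic structures and over $j\in J_r$.*

*(b) The same holds with $J_f$ unknown, provided every sub-regression has at least two predictors and every free covariate enters a bounded number of sub-regressions. Moreover, the expected proportion of covariates that receive a wrong role or a wrong set of predictors tends to $0$.*

*(c) Suppose $n/d^{2/(3k-4)}\to0$, and let $P_j$ be uniform among the $\ell$-subsets of $J_f$, independently of everything else. Then any estimate $\check P$ with at most $\ell$ elements satisfies $\mathbb P(\check P\cap P_j\ne\emptyset)\to0$, even if it uses $J_f$ and the exact laws of the free covariates.*

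**Remarks**

- For $k=2,3,4,5$ the threshold is $d$, $d^{2/5}$, $d^{1/4}$, $d^{2/11}$. From three components on, $n$ may be much smaller than $d$.
- The threshold does not depend on $\ell$. Each additional predictor multiplies the number of possible sets by about $d$, but it also brings its own $3k-4$ shape coordinates.
- The bound $k$ is what separates free covariates from responses in (b). Without it, the histograms are also compatible with $d$ independent mixtures.

### 3.3 A growing number of components

Theorem 1 suggests that, with enough components, histograms could approach the $\ln d$ observations that suffice for screening correlations on complete data. We show that this fails for location mixtures with bounded centers, and we find where the improvement stops.

**Hypothesis 4** *The laws of the free covariates belong to the class $\mathcal M$ of mixtures $\sum_{h=1}^k\pi_h\mathcal N(\mu_h,1)$ with all $\mu_h\in[-1,1]$, where $k=k(d)\to\infty$. The set $J_f$ is known.*

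The lower bound needs nothing more. For the upper bound we draw the mixtures at random, for instance with uniform centers and uniform unnormalized weights.

**Hypothesis 5** *We have $\ln k\le\sqrt{\ln d}$. The weights of $X^i$ are $\pi_{ih}=w_{ih}/\sum_{h'}w_{ih'}$. All the $w_{ih}\in[0,1]$ and $\mu_{ih}\in[-1,1]$ are independent, with densities bounded by a constant $\Gamma\ge1$. The regression parameters are deterministic, with $\Gamma^{-1}\le|\alpha_{ji}|\le\Gamma$ and $|b_j|,\sigma_j\le\Gamma$.*

Define
$$\Lambda=\min_{1\le x\le k}\Big(\frac{\ln d}{x}+\ell\,x\ln x\Big).\tag{4}$$

**Theorem 2** *Assume Hypotheses 1, 2 and 4, and fix $0<\epsilon<1$.*

*(a) If Hypothesis 5 holds and $\ln n\ge(1+\epsilon)\Lambda$, then the procedure with $\delta=n^{-1/2}\ln n$ satisfies $\mathbb P(\hat P_j=P_j)\to1$, uniformly over deterministic structures, regression parameters and $j\in J_r$.*

*(b) Suppose $\ln n\le(1-\epsilon)\Lambda$. Fix any free laws in $\mathcal M$, any $b_j$ and $\sigma_j$, and any list of $\ell$ nonzero slopes. Let $P_j$ be uniform among the $\ell$-subsets of $J_f$, its elements receiving the slopes in the order of their indices. Then any estimate $\check P$ satisfies*
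$$\mathbb P(\check P=P_j)\le d^{-\epsilon\ell/4+o(1)},$$
*even if it uses all the fixed quantities.*

**Remarks**

- If $k^2\ln k=o(\ln d)$, then $\Lambda\sim(\ln d)/k$, and the length of the sub-regression again plays no role.
- Let $k_0=\sqrt{2\ln d/(\ell\ln\ln d)}$. For all $k\ge k_0$ we have $\Lambda\sim\sqrt{2\ell\ln d\,\ln\ln d}$ (Section 7.1). The threshold then depends on $\ell$ and no longer on $k$. It lies above every power of $\ln d$ and below every power of $d$.
- The marginal regression of [15] expresses the main response $Y$ as a linear form in the free covariates plus Gaussian noise. Theorem 2(a) therefore also recovers its predictors, when it has at most $\ell$ of them and its parameters satisfy Hypothesis 5.
- The positive parts of both theorems also hold for a complete table whose columns have been shuffled separately. Their proofs use only that each column is an independent sample, and that the columns not involving a parameter are independent of it.

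## 4 Conclusion and perspectives

Under our hypotheses, the univariate fits with which CorReg begins are enough to recover almost all sub-regressions, and the sample size needed to recover one is known. It has order $d^{2/(3k-4)}$ for random mixtures with a fixed number of components. It is $e^{(1+o(1))\Lambda}$ for the random location mixtures of Section 3.3.

These results are asymptotic and rely on the exact model. The constants may be very large, and we make no claim about practical sample sizes or computing time.

Three questions remain open. The first is the threshold for recovering all sub-regressions without a single error. The second is the analogue of (4) for unequal variances. The third is whether the lower bounds persist for shuffled columns measured on the same individuals.

# Appendix

## 5 Tools common to both theorems

We fix a response $j$, drop the index $j$ from $P_j,\hat P_j,\alpha_{ji},b_j,\sigma_j$, and put $p=|P|$.

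### 5.1 The true set fits

Let $E$ be the event that $\|\hat F_i-F_i\|\le\delta$ for all $i\in P\cup\{j\}$. The inequality $\mathbb P(\|\hat F_i-F_i\|>\delta)\le2e^{-2n\delta^2}$ of [11] gives $\mathbb P(E)\to1$ in both theorems.

On $E$, every $i\in P$ is a candidate and $\|\tilde F_i-F_i\|\le2\delta$. Neither scaling nor convolution increases the distance $\|\cdot\|$, so $P$ fits with the true parameters. Hence, on $E$, the returned set and parameters satisfy
$$|\hat P|\le p\qquad\text{and}\qquad\|F_j-\tilde F_{\hat P,\hat\vartheta}\|\le(2\ell+2)\delta.\tag{5}$$

### 5.2 A covering bound

Write $\chi^2(f\|q)=\int(f-q)^2/q$.

**Lemma 1:** *Let $L$ be a random label and $f$ a random density, from which an $n$-sample is drawn. Suppose that on an event $A$, determined before sampling, $f$ is assigned one of $N$ fixed densities $q_1,\dots,q_N$, say $q_\gamma$, with $\chi^2(f\|q_\gamma)\le C/n$. Suppose also that $\mathbb P(A,L=l,\gamma=c)\le\rho$ for all $l$ and $c$. Then any list $\check L$ of at most $m$ labels, computed from the sample and possibly randomized, satisfies*
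$$\mathbb P(L\in\check L)\le\mathbb P(A^c)+\sqrt{e^CmN\rho}.$$

**proof of the lemma:** Let $Q_c(l)$ be the probability that $l\in\check L$ when the sample is drawn from $q_c$. On $A$, the second moment of the likelihood ratio of the sample is $(1+\chi^2(f\|q_\gamma))^n\le e^C$. By Cauchy–Schwarz, the conditional probability of success is at most $\sqrt{e^CQ_\gamma(L)}$. Moreover
$$\mathbb E[\mathbf 1_AQ_\gamma(L)]\le\rho\sum_{c,l}Q_c(l)\le mN\rho.$$
Jensen's inequality concludes. □

## 6 Fixed number of components

### 6.1 Stability of the factorization

The first lemma is a form of the classical first-order identifiability of Gaussian mixtures [7]. We prove it because we need it for $\|\cdot\|$ and without compactness.

**Lemma 2:** *Let the mixing measure $H$ have exactly $m$ atoms, in $\mathbb R\times(0,\infty)$. There are $C,\varepsilon_0>0$ with the following property. If $H'$ has at most $m$ atoms, in $\mathbb R\times[0,\infty)$, and $\|F_{H'}-F_H\|\le\varepsilon\le\varepsilon_0$, then $H'$ has exactly $m$ atoms, and its atoms and weights can be matched with those of $H$ within $C\varepsilon$.*

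**proof of the lemma:** The functions $z^re^{\mu z+vz^2/2}$, for distinct triples $(r,\mu,v)$, have distinct orders of growth as $z\to+\infty$. They are therefore linearly independent. Taking $r=0$ shows that a finite mixture determines its mixing measure.

Consider a sequence of measures $H'$ with $\|F_{H'}-F_H\|\to0$. It is tight, since a component whose center or variance diverges gives vanishing mass to every bounded interval. Each limit point has at most $m$ atoms and gives the law $F_H$, so it equals $H$. Thus $H'$ eventually has $m$ atoms and, after relabelling, its parameters converge to those of $H$.

Taking $r=0,1,2$ and passing to Laplace transforms shows that the derivatives of $F_H(x)$ with respect to its $3m-1$ parameters are linearly independent functions of $x$. So there are points $x_1,\dots,x_{3m-1}$ for which the map from the parameters to $(F_H(x_s))_s$ has an invertible differential. The inverse function theorem gives the Lipschitz bound. □

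Say that $G_1,\dots,G_p$ are in *general position* if each has $k$ atoms with positive variances, and the differences of centers $\mu_{ih}-\mu_{i1}$, for $i\le p$ and $2\le h\le k$, are linearly independent over $\mathbb Q$.

**Lemma 3:** *Let $G_1,\dots,G_p$ be in general position and $H=G_1*\dots*G_p$. There are $C,\varepsilon_0>0$ with the following property. Let $H'=G'_1*\dots*G'_p$, where each factor has at most $k$ atoms, in $\mathbb R\times[0,\infty)$, and suppose $\|F_{H'}-F_H\|\le\varepsilon\le\varepsilon_0$. Then, after reordering and translating the factors, each $G'_i$ has $k$ atoms and its parameters are within $C\varepsilon$ of those of $G_i$.*

**proof of the lemma:** The atoms of $H$ are indexed by the words $\mathbf h\in\{1,\dots,k\}^p$, and their centers $\mu_{\mathbf h}=\sum_i\mu_{ih_i}$ are distinct. By Lemma 2, $H'$ has $k^p$ atoms. So each $G'_i$ has $k$ atoms, and the atoms of $H'$ are indexed by words in the same way. Let $\tau$ be the permutation of words such that atom $\mathbf h$ of $H'$ is matched with atom $\tau(\mathbf h)$ of $H$.

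Call a quadruple of words $(\mathbf e,\mathbf f,\mathbf g,\mathbf h)$ *balanced* if the multisets $\{e_i,f_i\}$ and $\{g_i,h_i\}$ coincide for every $i$. By general position,
$$\mu_{\mathbf e}+\mu_{\mathbf f}-\mu_{\mathbf g}-\mu_{\mathbf h}$$
vanishes exactly on balanced quadruples. On the finitely many others it is bounded away from zero. The same expression for $H'$ vanishes on balanced quadruples. For small $\varepsilon_0$, therefore, $\tau$ maps the set of balanced quadruples into itself, and hence onto itself.

The number of balanced quadruples starting with $(\mathbf e,\mathbf f)$ is $2$ raised to the Hamming distance between $\mathbf e$ and $\mathbf f$. So $\tau$ preserves this distance. Every such isometry is a permutation of the coordinates followed by a permutation of the letters in each coordinate [4, Section 9.2]. After relabelling, we may thus assume that $\tau$ is the identity.

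A difference of two atoms of one factor is a difference of two atoms of the convolution. A weight of one factor is a sum of $k^{p-1}$ weights of the convolution. Both are therefore matched within $O(\varepsilon)$. □

### 6.2 Recovery

**proof of Theorem 1(a):** Let $G_i$ and $\tilde G_u$ be the mixing measures of $F_i$ and $\tilde F_u$. Almost surely the measures $\alpha_i\cdot G_i$, $i\in P$, are in general position.

On $E$, apply Lemma 3 to (5). We complete the factors $a_u\cdot\tilde G_u$, $u\in\hat P$, by Dirac masses if $|\hat P|<p$, and on each side we absorb the intercept and the noise into one factor. The constants of the lemma depend only on the true parameters of this sub-regression and of its predictors. For given $p$, the law of these parameters does not depend on $d$.

Since the shape is smooth in the parameters, there is an almost surely finite random variable $C_*$, whose law depends only on $p$, such that the following holds on $E\cap\{C_*\delta\le1\}$. We have $|\hat P|=p$, all $a_u$ are nonzero, and there is a bijection $u\mapsto i(u)$ from $\hat P$ to $P$ with
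$$\|\operatorname{sh}(a_u\cdot\tilde G_u)-S_{i(u)}\|\le C_*\delta,\qquad\text{where }S_i=\operatorname{sh}(\alpha_i\cdot G_i).\tag{6}$$

The vector $S_i$ has a density $g$ on $\mathbb R^{3k-4}$, because (2) completed by $(\mu_1,\mu_k,v_1)$ is a smooth system of coordinates. Fix $K$ and let
$$A_K=\{C_*\le K,\ \ g(S_i)\le K\text{ for all }i\in P\}.$$

If $\hat P\ne P$, then (6) holds for some $u\notin P$. The shape $\operatorname{sh}(a_u\cdot\tilde G_u)$ depends on $a_u$ only through its sign. It is thus one of two points determined by column $u$, and this column is independent of each $S_i$. A union bound over $u$, $i$ and the sign gives, for large $d$,
$$\mathbb P(E,\ A_K,\ \hat P\ne P)\le2\ell d\,K(2K\delta)^{3k-4}\to0.\tag{7}$$
As $\mathbb P(A_K^c)\to0$ when $K\to\infty$, uniformly in $d$, we obtain $\mathbb P(\hat P=P)\to1$.

Now suppose $\hat P=P$. By Lemma 2, the parameters of $\tilde G_i$ are within $O_{\mathbb P}(\delta)$ of those of $G_i$. The $2p$ shapes $\operatorname{sh}((\pm1)\cdot G_i)$ are almost surely distinct, as their first coordinates are. So, with probability tending to one, (6) forces $i(u)=u$ and $a_u\alpha_u>0$ for all $u$. Lemma 3 also matches the distances between the extreme centers of $a_u\cdot\tilde G_u$ and of $\alpha_u\cdot G_u$ within $O_{\mathbb P}(\delta)$. Hence $a_u-\alpha_u=O_{\mathbb P}(\delta)$. □

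**proof of Theorem 1(b):** A free covariate is a candidate with probability at least $1-2e^{-2n\delta^2}$. A response almost surely has at least $k^2>k$ components. By Lemma 2, its law is at a positive distance from $\mathcal M$, and the distribution of this distance depends only on its number of predictors. So its probability of being a candidate tends to $0$, uniformly over responses.

Only a bounded number of responses have a predictor in $P$. With probability tending to one, none of them is a candidate. Every other column $u\notin P$ is independent of the $S_i$, so (7) and the rest of the previous proof apply unchanged. Each covariate thus has an error probability tending to $0$ uniformly, and averaging over covariates gives the last claim. □

### 6.3 Impossibility

**proof of Theorem 1(c):** List the predictors in random order as $I_1,\dots,I_\ell$. It suffices to show that $\mathbb P(I_1\in\check P)\to0$.

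We reveal all free laws, the other columns, and $I_2,\dots,I_\ell$ with their slopes. Then $I_1$ is uniform over $|J_f|-\ell+1$ values. Let $\alpha$ be its slope. Column $j$ can be simulated from an $n$-sample of $W=b+\alpha X^{I_1}+\sigma Z$, so we may give the estimate such a sample instead. If $X^{I_1}$ has parameters $(\pi_h,\mu_h,v_h)_h$, then $W$ has parameters
$$(\pi_h,\ b+\alpha\mu_h,\ \sigma^2+\alpha^2v_h)_{h\le k}.\tag{8}$$

Fix $K$, and let $A$ be the event on which:

- all the $\pi_h$, as well as $|\mu_2-\mu_1|$ and $\sigma^2$, are at least $1/K$;
- all the $|\mu_h|$ and $v_h$, as well as $|b|$, $|\alpha|$ and $\sigma^2$, are at most $K$;
- the density of $(b,\alpha,\sigma^2)$ at the drawn value is at most $K$.

The unconditional probability of $A^c$ does not depend on $d$, and it tends to $0$ as $K\to\infty$.

On $A$, the vector (8) lies in a fixed compact set of dimension $3k-1$, on which weights and variances are bounded below. Cut this set by cubes of side $c_K/\sqrt n$, with $c_K$ small, and choose one reference mixture in each nonempty piece. There are $N=O(n^{(3k-1)/2})$ pieces.

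Two mixtures in the same piece have $\chi^2=O(1/n)$. Indeed, revealing the component label can only increase $\chi^2$. The divergence with labels is a smooth function of the two parameter vectors near the diagonal, where it vanishes together with its gradient.

Given $I_1$, the piece confines $\alpha$ to an interval of length $O(n^{-1/2})$, through the difference $\alpha(\mu_2-\mu_1)$. By (8), it then confines $b$ and $\sigma^2$ in the same way. So Lemma 1 applies conditionally with $\rho=O(n^{-3/2}/d)$. Averaging over the revealed quantities gives
$$\mathbb P(I_1\in\check P)\le\mathbb P(A^c)+O\Big(\sqrt{n^{(3k-4)/2}/d}\Big),$$
with a constant depending on $K$. Let $d\to\infty$ and then $K\to\infty$. □

## 7 Growing number of components

In this section, $C$ denotes constants depending only on $\ell$, $\Gamma$ and $\epsilon$.

### 7.1 Preliminaries

Evaluating (4) at any fixed $x$ shows that $\Lambda=o(\ln d)$, since $k\to\infty$. A minimizer in (4) therefore tends to infinity.

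If $x\le\sqrt{\ln d}/\ln\ln d$, the expression in (4) is at least $\sqrt{\ln d}\,\ln\ln d$. For larger $x$, it is at least $2\sqrt{\ell\ln d\,\ln x}$, with $\ln x\ge(\frac12-o(1))\ln\ln d$. Hence
$$\Lambda\ge(1-o(1))\sqrt{2\ell\ln d\,\ln\ln d}.\tag{9}$$
If $k\ge k_0$, the choice $x=k_0$ gives asymptotic equality.

For $t\le\ell$ and variables $(w_{ih},y_{ih})_{i\le t,\,h\le k}$, define
$$M(z)=\prod_{i=1}^t\sum_{h=1}^kw_{ih}e^{y_{ih}z}=\sum_{\mathbf h}w_{\mathbf h}e^{y_{\mathbf h}z},\qquad\Phi_r=M^{(r)}(0),\tag{10}$$
where $w_{\mathbf h}=\prod_iw_{ih_i}$ and $y_{\mathbf h}=\sum_iy_{ih_i}$. Each $\Phi_r$ is a polynomial of degree $r+t$ with integer coefficients. The ratio $\Phi_r/\Phi_0$ is the $r$-th moment of a sum of $t$ independent variables with atoms $y_{ih}$ and weights proportional to $w_{ih}$.

### 7.2 The moments of a random convolution are spread out

Write each free covariate as $X^i=U_i+Z'_i$, where $U_i$ is the center of the selected component and $Z'_i$ is standard Gaussian.

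**Lemma 4:** *Assume Hypotheses 4 and 5. Let $Q\subset P$ have $t\ge1$ elements, and let $1\le D\le t(2k-2)$. Let $m=(m_1,\dots,m_D)$ be the moments of $\sum_{i\in Q}\alpha_iU_i$, given the mixtures. For each $\omega>0$ there is an event $A_Q$, depending only on the mixtures in $Q$, such that $\mathbb P(A_Q^c)\le C/\omega$ and, for every Borel set $B\subset\mathbb R^D$,*
$$\mathbb P(A_Q,\ m\in B)\le e^{\omega D^2+CD\ln k}\operatorname{vol}(B).$$

**proof of the lemma:** Put $y_{ih}=\alpha_i\mu_{ih}$, so that $m_r=\Phi_r/\Phi_0$. The variables $w_{ih},y_{ih}$ are independent, with densities at most $\Gamma^2$.

*Step 1: the Jacobian matrix of $\Phi=(\Phi_0,\dots,\Phi_D)$ has rank $D+1$ at some point.* Choose positive weights, and atoms for which the sums $y_{\mathbf h}$ are distinct. The derivative of $M$ in the direction $\dot w_{ih}=w_{ih}a_{ih}$, $\dot y_{ih}=c_{ih}$ is
$$\sum_{\mathbf h}w_{\mathbf h}\Big(\sum_ia_{ih_i}+z\sum_ic_{ih_i}\Big)e^{y_{\mathbf h}z}.$$
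It vanishes identically if and only if both inner sums vanish for every $\mathbf h$. This means that $a_{ih}$ and $c_{ih}$ do not depend on $h$ and each sum to zero over $i$. The kernel has dimension $2(t-1)$, so these derivatives form a space $V$ of dimension $\nu=t(2k-2)+2>D$.

The Wronskian of linearly independent analytic functions is not identically zero. So for some real $z_0$, the map $f\mapsto(f(z_0),\dots,f^{(\nu-1)}(z_0))$ sends $V$ onto $\mathbb R^\nu$. Replacing each $w_{ih}$ by $w_{ih}e^{y_{ih}z_0}$ replaces $V$ by $\{f(z_0+\cdot):f\in V\}$. At this new point the Jacobian matrix has full rank.

Consequently some minor $J$ of order $D+1$ is a nonzero polynomial with integer coefficients. Its degree is at most $\sum_{r=0}^D(r+t-1)\le CD^2$.

*Step 2: $J$ is rarely very small.* Let $\ln^-u=\max(0,-\ln u)$. We claim that every nonzero integer polynomial $J$ in our variables satisfies
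$$\mathbb E\ln^-|J|\le2\Gamma^2\deg J.\tag{11}$$
This is clear for a nonzero integer. Otherwise, choose a variable $\xi$ in which $J$ has degree $e\ge1$, and factor
$$J=J_1\prod_{s=1}^e(\xi-z_s).$$
Here $J_1$ is a nonzero integer polynomial in the other variables, of degree at most $\deg J-e$. The complex roots $z_s$ depend only on the other variables. Given these variables, each linear factor contributes at most $\Gamma^2\int_{-1}^1\ln(1/|u|)\,du=2\Gamma^2$. Since $\ln^-$ of a product is at most the sum of the $\ln^-$ of its factors, (11) follows by induction.

By Markov's inequality, $A_Q=\{|J|\ge e^{-\omega D^2}\}$ satisfies $\mathbb P(A_Q^c)\le C/\omega$.

*Step 3: change of variables.* As $0<\Phi_0\le k^t$, the condition $m\in B$ implies that $\Phi$ belongs to
$$\tilde B=\{(u,ux):0<u\le k^t,\ x\in B\},\qquad\operatorname{vol}(\tilde B)\le k^{t(D+1)}\operatorname{vol}(B).$$
Condition on all variables except the $D+1$ that index the columns of $J$. By Bézout's theorem, each value of $\Phi$ has at most $(D+t)^{D+1}$ preimages at which $J\ne0$. The change of variables formula gives
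$$\mathbb P(A_Q,\ m\in B)\le e^{\omega D^2}\big(\Gamma^2(D+t)k^t\big)^{D+1}\operatorname{vol}(B).$$
Since $D+t\le2\ell k$, this is the announced bound. □

### 7.3 Recovery

**proof of Theorem 2(a):** Let $h$ be the integer part of a minimizer in (4). Section 7.1 and the hypotheses give
$$h\to\infty,\qquad h\ln h\le\ln n,\qquad\ln k=o(\ln n),\qquad\frac{\ln(d+1)}{h-1}+\ell h\ln h\le(1+o(1))\Lambda.\tag{12}$$
In particular $h=o(\ln n)$.

*Step 1: from distribution functions to moments.* Any variable $W$ with law $F_j$ or $\tilde F_{T,\vartheta}$ is a bounded variable plus a Gaussian of bounded variance. So $\mathbb P(|W|>x)\le2e^{-x^2/C}$ and $\mathbb E|W|^r\le(Cr)^{r/2}$. For two such laws,
$$|m_r(F)-m_r(F')|\le r\int|x|^{r-1}|F(x)-F'(x)|\,dx.$$

Split the integral at $|x|=x_0=\sqrt{C\ln n}$. The inner part is at most $2x_0^r\|F-F'\|$. The outer part is at most the sum, over the two laws, of $\mathbb E[|W|^r\mathbf 1_{|W|>x_0}]$. By Cauchy–Schwarz, each of these terms is at most $(Cr)^{r/2}n^{-1/2}$.

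The derivatives of $m_r(\tilde F_{T,\vartheta})$ with respect to $\vartheta$ are also at most $(Cr)^{r/2}$. We may therefore round $\hat\vartheta$ in (5) to a fixed grid of mesh $\delta$, which has $e^{O(\ln n)}$ points. On $E$, for $T=\hat P$ and some grid point $\vartheta$,
$$|m_r(F_j)-m_r(\tilde F_{T,\vartheta})|\le\delta(C\ln n)^{r/2}\qquad(1\le r\le\ln n).\tag{13}$$

*Step 2: one wrong set.* Fix $T\ne P$ with $|T|\le p$, and fix a grid point $\vartheta$. The set $Q=P\setminus T$ has $t\ge1$ elements. Put $D=t(2h-2)$, which is at most $\ln n$ for large $d$, and put $\omega=\sqrt{\ln h}$.

Condition on the mixtures outside $Q$ and on the columns in $T$. This leaves the law of the mixtures in $Q$ unchanged. It determines whether the elements of $T$ are candidates and, if they are, it fixes $\tilde F_{T,\vartheta}$.

Write $X^j=\sum_{i\in Q}\alpha_iU_i+W'$. The law of $W'$ is now fixed, and with the notation of Lemma 4 and $m_0=1$,
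$$m_r(F_j)=m_r+\sum_{s<r}\binom rsm_s\,\mathbb E[W'^{\,r-s}].$$
This is a triangular affine map of $m$ with determinant $1$. Thus (13) confines $m$ to a fixed set $B$ of volume $\prod_{r\le D}2\delta(C\ln n)^{r/2}$.

We have $(D+1)/2\le\ell h$. Also $h\ln(C\ln n/h)=o(\ln n)$, because $h=o(\ln n)$. Hence
$$\ln\operatorname{vol}(B)=D\ln(2\delta)+\frac{D(D+1)}4\ln(C\ln n)\le\frac D2\Big[\ell h\ln h-(1-o(1))\ln n\Big].$$
By (12), the exponent $\omega D^2+CD\ln k$ in Lemma 4 is $o(D\ln n)$.

*Step 3: all wrong sets.* For a given $Q$, the set $T$ has at most $t$ elements outside $P$, so there are at most $(d+1)^t$ choices. We have
$$t\ln(d+1)=\frac D2\cdot\frac{\ln(d+1)}{h-1}.$$
The number of grid points is $e^{o(D\ln n)}$, since $D\to\infty$. By (12),
$$\mathbb P(E,\ A_Q,\ P\setminus\hat P=Q)\le\exp\Big(\frac D2\big[(1+o(1))\Lambda-(1-o(1))\ln n\big]\Big)\to0.$$
There are fewer than $2^\ell$ nonempty sets $Q$, and $\mathbb P(A_Q^c)\le C/\omega\to0$ for each. So, with probability tending to one, $P\subset\hat P$ and $|\hat P|\le p$. □

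### 7.4 Impossibility

We count cells by an argument in the manner of Warren [16]. It relies on Milnor's theorem [12]: a subset of $\mathbb R^\kappa$ defined by polynomial equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{\kappa-1}$ connected components.

**Lemma 5:** *Let $(\Phi_r)_{r\in\mathcal R}$ be finitely many polynomials on $\mathbb R^\kappa$ of degree at most $\Delta$, where $\Delta\ge1$. For each $r$, cut the real line into closed intervals at $n_r$ points. Suppose that at every $x\in\mathbb R^\kappa$, at most $\kappa$ of the values $\Phi_r(x)$ are cut points. Then the number of products of intervals met by the image of $(\Phi_r)_r$ is at most*
$$(4\Delta)^\kappa\sum_{I\subset\mathcal R,\ |I|\le\kappa}\ \prod_{r\in I}n_r.$$

**proof of the lemma:** Let $\mathcal C$ be the nonempty preimage of a product of intervals. Choose $x\in\mathcal C$ for which the set $I$ of indices $r$ such that $\Phi_r(x)$ is a cut point is as large as possible. Let $V_0$ be the connected component of $x$ in
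$$\{x':\Phi_r(x')=\Phi_r(x)\text{ for all }r\in I\}.$$

At every point of $V_0\cap\mathcal C$, the coordinates outside $I$ lie in the interiors of their intervals, by maximality. So $V_0\cap\mathcal C$ is open as well as closed in $V_0$, and $V_0\subset\mathcal C$. The point $x$, and hence $V_0$, lies in at most $2^{|I|}$ preimages.

For each $I$ there are $\prod_{r\in I}n_r$ choices of cut points, and each choice gives at most $(2\Delta)^\kappa$ components. □

**proof of Theorem 2(b):** An estimate may ignore observations, so we can take $n=\lfloor e^{(1-\epsilon)\Lambda}\rfloor$. Only column $j$ carries information on $P$.

Subtract $b$ and divide by $(\sigma^2+\sum_i\alpha_i^2)^{1/2}$. The response then has the density $f_H$ of $H*\mathcal N(0,1)$, where $H=H_P$ is supported in $[-A,A]$ with $A=\sqrt\ell$. The moments of $H$ are the values of the polynomials (10), with $t=\ell$, at a point of $\mathbb R^\kappa$, where $\kappa=2k\ell$.

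*Step 1: from moments to $\chi^2$.* We follow the Hermite expansion argument of [17]. Let $\varphi$ be the standard Gaussian density, $H'$ another law on $[-A,A]$, and $\bar\mu$ its mean. Then
$$f_H=\varphi\sum_{r\ge0}m_r(H)\frac{\mathrm{He}_r}{r!},\qquad f_{H'}(x)\ge\varphi(x)e^{\bar\mu x-A^2/2},$$
the second relation by Jensen's inequality. Moreover $\varphi(x)e^{-\bar\mu x}=e^{\bar\mu^2/2}\varphi(x+\bar\mu)$.

The identity $\mathrm{He}_r(x-\bar\mu)=\sum_s\binom rs(-\bar\mu)^{r-s}\mathrm{He}_s(x)$ shows that $\mathrm{He}_r(Z-\bar\mu)$ has $L^2$ norm at most $(1+A)^r\sqrt{r!}$. Minkowski's inequality now gives
$$\sqrt{\chi^2(f_H\|f_{H'})}\le e^{A^2/2}\sum_{r\ge1}\frac{(1+A)^r}{\sqrt{r!}}\,|m_r(H)-m_r(H')|.$$
Put $\eta_r=(2+2A)^{-r}\sqrt{r!/n}$. If the $r$-th moments differ by at most $\eta_r$ for every $r$, then $\chi^2\le e^\ell/n$.

*Step 2: the cells.* The $r$-th moment lies in $[-A^r,A^r]$. Put $N_r=2A^r/\eta_r$ and $\mathcal R=\{r\ge1:N_r>1\}$. Moments of order outside $\mathcal R$ automatically differ by at most $\eta_r$. Since $r!\ge(r/e)^r$, for large $n$ every $r\in\mathcal R$ is at most $R=\lfloor\ln n\rfloor$.

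For $r\in\mathcal R$, take as cut points the elements of $[-A^r,A^r]$ on a shifted grid of mesh $\eta_r$. There are at most $2N_r$ of them. The image of $\mathbb R^\kappa$ under $\kappa+1$ polynomials is a null set, so almost every choice of shifts satisfies the condition of Lemma 5.

Let $N$ be the number of products of intervals that contain the moments of some $H_P$, and choose one reference $H_P$ in each. If $\kappa<R$, we bound $N$ by Lemma 5 with $\Delta=R+\ell$. If $\kappa\ge R$, we use $N\le\prod_{r\in\mathcal R}(1+2N_r)$. In both cases
$$\ln N\le C\min(\kappa,R)\ln\ln n+\max_{I\subset\mathcal R,\ |I|\le\kappa}\ \sum_{r\in I}\ln(2N_r).\tag{14}$$

*Step 3: evaluation.* If $k\le\sqrt{\ln d}$, then $\kappa\le2\ell\sqrt{\ln d}$. Otherwise, taking $x=\sqrt{\ln d}$ in (4) gives $R\le\Lambda\le\sqrt{\ln d}\,(1+\ell\ln\ln d)$. In both cases the first term of (14) is $o(\ln d)$.

For the second term, Stirling's formula gives
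$$\ln(2N_r)\le\tfrac12\big[\ln n+C-(1-\tfrac\epsilon2)\,r\ln r\big],$$
and $\ln n+C\le(1-\frac\epsilon2)\Lambda$ for large $d$. Write $|I|=2\ell x$, so that $x\le k$. If $x<1$, the sum in (14) is $O(\ln n)=o(\ln d)$. If $x\ge1$, then
$$\sum_{r\in I}r\ln r\ge\int_0^{2\ell x}u\ln u\,du=2\ell^2x^2\big(\ln(2\ell x)-\tfrac12\big)\ge2\ell^2x^2\ln x.$$
By the definition of $\Lambda$, the sum in (14) is then at most
$$(1-\tfrac\epsilon2)\,\ell x\,(\Lambda-\ell x\ln x)\le(1-\tfrac\epsilon2)\,\ell\ln d.$$

Thus $N\le d^{(1-\epsilon/2)\ell+o(1)}$. Lemma 1, with $L=P$, $m=1$ and $\rho=\binom{|J_f|}{\ell}^{-1}=O(d^{-\ell})$, gives $\mathbb P(\check P=P)\le d^{-\epsilon\ell/4+o(1)}$. □
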